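\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Dm}{D_{\min}}
\newcommand{\DM}{D_{\max}}
\newcommand{\Cm}{(\mathrm{C}_{\min})}
\newcommand{\CM}{(\mathrm{C}_{\max})}
\newcommand{\sH}{\mathsf H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{A Topological Criterion for the Spectral Correctness of\\
Edge Elements and Whitney Forms on Non-Lipschitz Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we characterize the polyhedra on which edge elements, and their analogues for differential forms of fixed order in any dimension, approximate the spectrum correctly. On a simplicial pseudomanifold, the discrete Hodge Laplacians converge in the norm resolvent sense for all shape-regular, locally quasi-uniform mesh families if and only if the links have no cohomology in an explicit range of low degrees. Otherwise convergence fails for every quasi-uniform family. It follows that edge elements are correct for the Maxwell eigenvalue problem on every polyhedral cavity in $\mathbb R^3$, cracks included, when $H_0(\curl)$ is the closure of the test fields. When $H_0(\curl)$ is defined by traces, or when the magnetic formulation is used on a mesh cut along the boundary, they are correct exactly when the conductor has no point contact. We construct a cavity with one contact whose computed principal eigenvalue is wrong in the limit by a factor of at least $3.9$, and we show that one additional basis function removes the error.
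\end{abstract}

\section{Introduction}

The resonances of a perfectly conducting cavity $\Omega\subset\mathbb R^3$ are governed by
\begin{equation}\label{maxwell}
\curl(\mu^{-1}\curl u)=\lambda\varepsilon u,\quad \operatorname{div}(\varepsilon u)=0\quad\text{in }\Omega,
\qquad n\times u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\varepsilon$ and $\mu$ are bounded, symmetric and uniformly positive definite. This is the electric formulation, posed in $H_0(\curl;\Omega)$. The magnetic formulation exchanges $\varepsilon$ and $\mu$ and is posed in $H(\curl;\Omega)$.

N\'ed\'elec's edge elements \cite{Ned} are the standard discretization because they are spectrally correct: they miss no eigenvalue and create no spurious one. On Lipschitz polyhedra this is the outcome of \cite{Kik,Bof,CFR,MD}. For differential forms it was proved by Dodziuk and Patodi \cite{DP} on smooth manifolds and by Arnold, Falk and Winther \cite{AFW06,AFW10} on Lipschitz domains. The widest class of domains known to us is treated by Licht \cite{Li1,Li2}, who allows weakly Lipschitz domains and admissible mixed boundary conditions. In all these works the closure of the domain is a manifold with boundary.

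Computations are not confined to this class. Liang, Xu and Zhang \cite{LXZ} recently developed an adaptive multilevel solver for \eqref{maxwell}, whose analysis starts from the convergence of the discrete eigenpair. They apply it to a slit cube, which they note is not covered by their theory, and to a cavity containing two cubes that share an edge. Since a solver can at best reproduce the discrete eigenvalue, these experiments raise a more basic question. On which polyhedra does the discrete eigenvalue converge to the right number?

In this paper, we answer this question in every dimension. The exterior derivative has a minimal and a maximal domain. For \eqref{maxwell} these are the closure of $C_c^\infty(\Omega)^3$ and the fields with zero tangential trace on each face. For each domain, Theorem \ref{main} gives a condition on the cohomology of the links of the coarse mesh. If it holds, every shape-regular, locally quasi-uniform family of meshes is spectrally correct. If it fails, no quasi-uniform family is. In three dimensions, for such families of meshes cut along $\partial\Omega$, the consequences are as follows (Theorems \ref{cavity} and \ref{four}).
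\begin{itemize}
\item For the minimal domain, edge elements are correct on every polyhedral cavity, with the essential condition imposed on any set of boundary faces.
\item For the maximal domain, they are correct if and only if an explicit integer $\kappa$ vanishes. In the electric and magnetic formulations, $\kappa$ counts the point contacts of the conductor. If $\kappa>0$, infinitely many eigenmodes cannot be approximated on any meshes, adaptive or not. Adding $\kappa$ explicit functions restores correctness.
\item There is a polyhedral cavity with $\varepsilon=\mu=1$ on which the electric and magnetic principal eigenvalues have limits that differ by a factor of at least $3.9$.
\end{itemize}
Thus edge elements can converge to a wrong spectrum at a point contact, much as nodal elements can at a re-entrant corner \cite{CD}. We do not study convergence rates or the contraction factor of the solver in \cite{LXZ}.

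Three difficulties arise. First, the collars and mollifiers used in \cite{AFW10,Li1} are not available. We use instead an induction over cones, following Cheeger's computation of $L^2$ cohomology \cite{Che}. The distinction between minimal and maximal domains, and its relation to the middle cohomology of links, also come from that theory \cite{Che,BL,ALMP}. Second, the extended stars used by Falk and Winther \cite{FW} need not be contractible. We therefore build a commuting operator from the stars of single simplices, by a quantitative form of Weil's double complex argument \cite{Weil}. Third, necessity does not follow from a comparison of global cohomology groups, since these may agree. We construct finite element forms that concentrate on a bad simplex and contradict norm convergence.

Section 2 fixes the setting, and Section 3 constructs the commuting operator. The main theorem is stated and proved in Section 4. Section 5 treats Maxwell cavities and gives examples. Three technical lemmas are proved in the appendix.

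\section{Model problems and preliminaries}

A \emph{pair} $(X,A)$ of dimension $n\ge1$ consists of a finite simplicial complex $X$ and a subcomplex $A$ of dimension less than $n$. We assume that every simplex lies in an $n$-simplex and that every facet, that is, every $(n-1)$-simplex, lies in at most two. This is the meaning of ``pseudomanifold'' here. The essential conditions are imposed on $A$. We embed $X$ linearly in a Euclidean space. The square integrable $k$-forms on the $n$-simplices carry a fixed inner product $(\cdot,\cdot)$ equivalent to the Euclidean one, with norm $\|\cdot\|$. This allows for material coefficients.

Let $\Sigma$ be the union of the simplices of dimension at most $n-2$. Near a point outside $\Sigma$, a piecewise affine chart identifies $X$ with a ball or a half-ball, and $A$ with the empty set or the equatorial hyperplane. We define
\begin{align*}
\DM^k&:=\{u\in L^2:\ du\in L^2 \text{ weakly on } X\setminus\Sigma,\ \text{the trace of $u$ vanishes on each facet of } A\},\\
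\Dm^k&:=\text{the closure of }\{u\in\DM^k:\ u=0\text{ near }\Sigma\},
\end{align*}
with the norm $\|u\|_D^2=\|u\|^2+\|du\|^2$. The letter $D$ stands for either family of spaces.

\begin{lemma}\label{cut}
The bounded elements of $\DM$ form a dense subspace of $\Dm$. Both $\Dm$ and $\DM$ are complexes, are stable under multiplication by Lipschitz functions, and are invariant under subdivisions and simplicial isomorphisms of the pair.
\end{lemma}

For an open set $U\subset X$, let $D(U)$ consist of the forms with $u,du\in L^2(U)$ such that $\zeta u\in D$ for every Lipschitz function $\zeta$ compactly supported in $U$. This is a complex of Hilbert spaces and depends only on $(U,A\cap U)$.

We denote by $\phi_\sigma$ the Whitney form of an oriented simplex $\sigma$, so that $\phi_v$ is the hat function of a vertex $v$. With the incidence numbers $[\sigma:\tau]$,
\begin{equation}\label{whit}
\sum_v\phi_v=1,\qquad d\phi_\tau=\sum_\sigma[\sigma:\tau]\phi_\sigma .
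\end{equation}
The open star $U_\sigma$ is the set where $\phi_v>0$ for all vertices $v$ of $\sigma$.

Let $\sigma$ have codimension $c\ge2$. Its link $L_\sigma$ consists of the simplices $\tau$ disjoint from $\sigma$ whose join $\sigma*\tau$ is in $X$. Let $A_\sigma$ consist of those with $\sigma*\tau\in A$. Then $(L_\sigma,A_\sigma)$ is a pair of dimension $c-1$. With real coefficients, set
\[
\ell^j(\sigma):=\begin{cases}H^j(L_\sigma,A_\sigma),&\sigma\in A,\\ \widetilde H^j(L_\sigma),&\sigma\notin A,\end{cases}
\]
where $\widetilde H$ is reduced cohomology. The \emph{link conditions} require, for every $\sigma$ of codimension $c\ge2$,
\[
\Cm\quad \ell^j(\sigma)=0\ \text{ for } 2j\le c-2,\qquad\qquad
\CM\quad \ell^j(\sigma)=0\ \text{ for } 2j\le c-1 .
\]
We write (C) for the condition that matches $D$. It passes to links, because the link of $\tau$ in $L_\sigma$ is the link of $\sigma*\tau$ in $X$.

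\begin{lemma}\label{subd}
If $(X,A)$ satisfies {\rm(C)}, then so does every subdivision.
\end{lemma}

We now turn to the discretization. A \emph{regular family} is a sequence of simplicial subdivisions $X_h$ with maximal diameter $h\to0$, whose $n$-simplices are uniformly shape-regular and have uniformly comparable diameters whenever they share a vertex. It is \emph{quasi-uniform} if all diameters are comparable to $h$. Edgewise subdivision \cite{EG} provides a quasi-uniform family.

Fix an order $p\ge1$. Let $V_h^k$ be the piecewise $\mathcal P_p^-\Lambda^k$ forms on $X_h$ whose traces are single-valued on all simplices and vanish on $A$ \cite{AFW06}. For $p=1$ these are the Whitney forms, and for $n=3$, $k=1$ they are the edge elements of the first family. By Lemma \ref{cut}, $V_h\subset\Dm$. The canonical interpolant $I_h$ acts on piecewise smooth forms with single-valued traces. It commutes with $d$, preserves vanishing on $A$, reproduces constant forms on each simplex, and is bounded there in the maximum norm. Constants $C$ are independent of $h$.

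Let $\Delta=dd^*+d^*d$ be the Hodge Laplacian of $D$, and let $\Delta_h=dd_h^*+d_h^*d$ be that of $V_h$. With the orthogonal projection $Q_h$ onto $V_h$, put
\[
R:=(I+\Delta)^{-1},\qquad R_h:=(I+\Delta_h)^{-1}Q_h .
\]

\begin{definition}
The spaces $V_h$ are \emph{spectrally correct for $D$} if $\|R_h-R\|_{L^2\to L^2}\to0$ in every degree $k$.
\end{definition}

In this case $R$ is compact, and the eigenvalues and eigenspaces of $\Delta_h$ converge, with multiplicity, to those of $\Delta$.

\section{The commuting interpolation operator}

In this section, we construct the following operators.

\begin{theorem}\label{ops}
Assume {\rm(C)}, and let $X_h$ belong to a regular family. There are linear maps $\Pi_h:D^k\to V_h^k$, $P_h:D^k\to D^{k-1}$ and $\tilde P_h:V_h^k\to V_h^{k-1}$ such that
\begin{equation}\label{hom}
I-\Pi_h=dP_h+P_hd\ \text{ on }D,\qquad I-\Pi_h=d\tilde P_h+\tilde P_hd\ \text{ on }V_h,
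\end{equation}
and
\begin{equation}\label{bds}
\|\Pi_hu\|\le C(\|u\|+h\|du\|),\quad \|P_hu\|+h\|dP_hu\|\le Ch\|u\|_D,\quad \|\tilde P_hu_h\|\le Ch\|u_h\|.
\end{equation}
In particular, $\Pi_h$ commutes with $d$, and $V_h\subset D$ induces an isomorphism in cohomology.
\end{theorem}

Taking $p=1$ and $X_h=X$ shows that the cohomology of $D$ is $H^*(X,A)$. The proof is by induction on $n$, so in this section we assume the theorem in all lower dimensions.

\subsection{Local analysis on cones}

Let $n\ge2$, and let $v$ be a vertex with open star $U$ and link $(L,A_v)$. With $r=1-\phi_v$ we have $U\setminus\{v\}=(0,1)\times L$. Write a $k$-form and its derivative as
\[
u=\alpha+dr\wedge\beta,\qquad du=\alpha_1+dr\wedge\beta_1,
\]
where the coefficients are forms on $L$ depending on $r$. Formally $\alpha_1=d_L\alpha$ and $\beta_1=\alpha'-d_L\beta$. The metric is equivalent to $dr^2+r^2g_L$, and so
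\begin{equation}\label{wt}
\|u\|_U^2\simeq\int_0^1\big(r^{n-1-2k}\|\alpha\|_L^2+r^{n+1-2k}\|\beta\|_L^2\big)\,dr .
\end{equation}
We say that $u$ is \emph{in $D$ away from $v$} if $u\in D(\{t<r<1\})$ for all $t>0$. Put $\alpha[f]=\int f\alpha\,dr$.

\begin{lemma}\label{slice}
Let $u=\alpha+dr\wedge\beta$ and $u_1=\alpha_1+dr\wedge\beta_1$ be in $L^2(U)$. Then $u$ is in $D$ away from $v$, with $du=u_1$, if and only if for all $f\in C_c^\infty(0,1)$
\begin{equation}\label{avg}
\alpha[f],\beta[f]\in D(L),\qquad d_L\alpha[f]=\alpha_1[f],\qquad d_L\beta[f]=-\alpha[\partial_rf]-\beta_1[f].
\end{equation}
The ``only if'' part also holds on a product $B\times(0,r_0)\times L$ with a Euclidean ball $B\ni y$, for the components without $dy$ and averages against $f(y,r)$.
\end{lemma}

Suppose that the link satisfies (C). By induction, $D(L)$ has the finite-dimensional cohomology $H^*(L,A_v)$, so $d_L$ has closed range. Let $\sH$ be the orthogonal projection onto the harmonic forms $\cH^j\cong H^j(L,A_v)$. Let $S$ be the Moore--Penrose inverse of $d_L$. It is bounded on $L^2(L)$, and $d_LS+Sd_L=I-\sH$ on $D(L)$. On the cone we define
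\[
Su:=S\alpha-dr\wedge S\beta,\qquad a:=\sH\alpha,\qquad b:=\sH\beta .
\]

\begin{lemma}\label{cone}
Let the link satisfy {\rm(C)}. Let $u,du\in L^2(U)$, with $u$ in $D$ away from $v$. Then
\begin{equation}\label{dec}
u=dSu+Sdu+a+dr\wedge b,\qquad a'=\sH\beta_1,
\end{equation}
where $Su,Sdu\in D(U)$ and $dr\wedge b\in dD^{k-1}(U)$. If $2k=n-1$, then $J_v(u):=a(0)$ is bounded by $C(\|u\|_U+\|du\|_U)$ and vanishes for $u\in\Dm(U)$.
\end{lemma}

\begin{proof}
Suppose that $w$ is in $D$ away from $v$. Multiplying by $\min\{1,(r/t-1)_+\}$ and letting $t\to0$, we see that
\begin{equation}\label{apex}
w/r\in L^2(U),\quad dw\in L^2(U)\quad\Longrightarrow\quad w\in D(U).
\end{equation}
Apply $d_LS+Sd_L=I-\sH$ and $\sH d_L=0$ to the averages in \eqref{avg}. By Lemma \ref{slice}, this shows that $Su$ is in $D$ away from $v$ and that \eqref{dec} holds. Since $S$ lowers the degree by one, \eqref{wt} gives $\|Su/r\|_U\le C\|u\|_U$. Hence $Su\in D(U)$ by \eqref{apex}. The same applies to $du$.

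Put $\gamma=n+1-2k$, so that $\int r^\gamma\|b\|_L^2\,dr<\infty$. Define $w=\int_0^rb$ if $\gamma<1$ and $w=-\int_r^1b$ if $\gamma\ge1$. Then $w$ is in $D$ away from $v$, and $dw=dr\wedge b$. For $\gamma\ne1$, Hardy's inequality
\[
\int_0^1r^{\gamma-2}\|w\|_L^2\,dr\le C\int_0^1r^\gamma\|b\|_L^2\,dr
\]
and \eqref{apex} give $w\in D(U)$. For $\gamma=1$ we have $\|w(r)\|_L^2\le\log(1/r)\int_0^1t\|b\|_L^2\,dt$. Thus $w$ depends continuously on $b$ in the graph norm, and we may assume that $b=0$ near $r=0$. Then $w$ is independent of $r$ there, and logarithmic cut-offs with $\int r|\chi'|^2dr\to0$ show that $w\in D(U)$.

If $2k=n-1$, the weights of $\alpha$ and $\beta_1$ in \eqref{wt} both equal one. Hence $a\in H^1(0,1;\cH^k)$ and $J_v$ is bounded. It depends only on $u$ near $v$ and is zero for forms vanishing near $v$. So it is zero on $\Dm(U)$.
\end{proof}

\begin{lemma}\label{exact}
Assume {\rm(C)}, and let $\sigma$ be any simplex. For $k\ge1$, every closed element of $D^k(U_\sigma)$ lies in $dD^{k-1}(U_\sigma)$. A closed element of $D^0(U_\sigma)$ is constant, and is zero if $\sigma\in A$.
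\end{lemma}

\begin{proof}
For $n=1$, $U_\sigma$ is an interval, and we integrate from the barycenter of $\sigma$. Let $n\ge2$. After a stellar subdivision, $U_\sigma$ is the open star of that barycenter. By Lemmas \ref{cut} and \ref{subd}, we may thus assume that $\sigma$ is a vertex $v$.

If $du=0$, then $a$ in \eqref{dec} is independent of $r$, and $u-a$ is exact. If $2k\ge n$, the weight $r^{n-1-2k}$ is not integrable, so $a=0$. If $2k=n-1$ and $D=\Dm$, then $a=J_v(u)=0$. In all other cases $\ell^k(v)=0$ by (C). Then $a=0$, unless $k=0$ and $v\notin A$, when $a$ is a constant function.
\end{proof}

\subsection{Construction}

\begin{proof}[Proof of Theorem \ref{ops}]
\emph{Step 1: local operators.} By Lemma \ref{subd}, Lemma \ref{exact} applies to each simplex $\sigma$ of $X_h$. Let $V_h(U_\sigma)\subset D(U_\sigma)$ be the finite element forms on the closed star that vanish on the simplices of $A$ containing $\sigma$. This complex has the same exactness property. Indeed, the Poincar\'e operator centered at the barycenter of $\sigma$ preserves $\mathcal P_p^-\Lambda$ and commutes with traces on the simplices containing $\sigma$.

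Choose a bounded right inverse $\rho$ of $d$ on the closed forms of positive degree in $D(U_\sigma)$. After a finite-rank modification, it maps finite element forms to finite element forms. Set $K_\sigma u=\rho(u-\rho du)$ and $E_\sigma u=0$ in positive degree. Set $K_\sigma u=0$ and $E_\sigma u=u-\rho du$ in degree zero. Then
\begin{equation}\label{K}
dK_\sigma+K_\sigma d=I-E_\sigma .
\end{equation}
Here $K_\sigma$ preserves $V_h(U_\sigma)$, $E_\sigma u$ is a constant, and $E_\sigma=0$ if $\sigma\in A$.

Only finitely many isomorphism types of stars, with their subcomplexes of essential conditions, occur in a regular family. We choose $\rho$ once for each type and transport it. Put $h_\sigma=\operatorname{diam}U_\sigma$ and $|u|_\sigma=\|u\|_{U_\sigma}+h_\sigma\|du\|_{U_\sigma}$. Scaling gives
\begin{equation}\label{Kb}
|K_\sigma u|_\sigma\le Ch_\sigma|u|_\sigma,\qquad \|E_\sigma u\|_{U_\sigma}\le C|u|_\sigma .
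\end{equation}

\emph{Step 2: recursion.} Let $u\in D^k$ and $q=\dim\sigma$. Define forms on $U_\sigma$ by
\[
F_\sigma u=\begin{cases}u,&q=0,\\ \sum_\tau[\sigma:\tau]G_\tau u,&q\ge1,\end{cases}
\qquad G_\sigma u=K_\sigma F_\sigma u,\qquad e_\sigma(u)=E_\sigma F_\sigma u .
\]
The degree of $F_\sigma u$ is $k-q$, and forms of negative degree are zero. The constant $e_\sigma(u)$ vanishes unless $q=k$ and $\sigma\notin A$. We claim that
\begin{equation}\label{FG}
F_\sigma u=dG_\sigma u+(-1)^qG_\sigma du+e_\sigma(u).
\end{equation}
For $q=0$ this is \eqref{K}. For $q\ge1$ we have $\sum_\tau[\sigma:\tau]F_\tau u=0$, so the claim for $q-1$ gives
\[
dF_\sigma u=(-1)^qF_\sigma du-\sum_\tau[\sigma:\tau]e_\tau(u).
\]
Since $K_\sigma$ annihilates constant functions, \eqref{K} applied to $F_\sigma u$ proves \eqref{FG}.

\emph{Step 3: assembly.} With $s_q=(-1)^{q(q-1)/2}$, define
\[
P_hu=\sum_\sigma s_q\,\phi_\sigma\wedge G_\sigma u,\qquad
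\Pi_hu=(-1)^ks_k\sum_{\dim\sigma=k}e_\sigma(u)\phi_\sigma\in V_h^k .
\]
We check that $\phi_\sigma\wedge w\in D$ for every $w\in D(U_\sigma)$. In the formula for $\phi_\sigma$, replace each hat function $\phi_v$ by $(\phi_v-t)_+$. The resulting product is compactly supported in $U_\sigma$. It lies in $D$ by Lemma \ref{cut} and the identity $d\zeta\wedge w=d(\zeta w)-\zeta dw$. As $t\to0$, it converges in the graph norm by dominated convergence.

The Leibniz rule, \eqref{whit} and \eqref{FG} now yield
\[
dP_hu+P_hdu=\sum_{\sigma:\,q\ge1}s_{q-1}\phi_\sigma\wedge F_\sigma u
+\sum_\sigma(-1)^qs_q\,\phi_\sigma\wedge\big(F_\sigma u-e_\sigma(u)\big)=u-\Pi_hu,
\]
because $s_{q-1}+(-1)^qs_q=0$. By \eqref{Kb}, $|F_\sigma u|_\sigma\le Ch_\sigma^q\sum_{v\in\sigma}|u|_v$. Also $|\phi_\sigma|+h_\sigma|d\phi_\sigma|\le Ch_\sigma^{-q}$ pointwise. The bounded overlap of the stars gives the first two bounds in \eqref{bds}.

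If $u\in V_h$, then $G_\sigma u\in V_h(U_\sigma)$. The trace of $\phi_\sigma$ vanishes on every simplex not containing $\sigma$. Hence $P_hu$ is piecewise polynomial of degree at most $p+1$, has single-valued traces, and vanishes on $A$. Put $\tilde P_h=I_hP_h$. Applying $I_h$ to the first identity in \eqref{hom} gives the second. The last bound in \eqref{bds} follows from the local bounds above, the inverse inequality, and the $L^2$ stability of $I_h$ on polynomials of fixed degree.
\end{proof}

\section{Convergence analysis}

The main result of the paper is the following.

\begin{theorem}\label{main}
Let $(X,A)$ be a pair, let $p\ge1$ be fixed, and let $D$ be $\Dm$ or $\DM$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The link condition {\rm(C)} holds.
\item[\rm(b)] The spaces $V_h$ are spectrally correct for $D$ on every regular family.
\item[\rm(c)] The spaces $V_h$ are spectrally correct for $D$ on some quasi-uniform family.
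\end{itemize}
If $\Cm$ holds and $\CM$ fails, then no sequence of subdivisions is spectrally correct for $\DM$.
\end{theorem}

\begin{remark}\label{eig}
Consider the problem $(du,dw)=\lambda(u,w)$ for all $w\in D^k$, which is \eqref{maxwell} for $n=3$, $k=1$. The positive spectrum of $\Delta$ in degree $k$ is the union, with multiplicity, of the positive spectra of this problem in degrees $k$ and $k-1$. The same holds for $V_h$. Under (C), the kernels of $\Delta$ and $\Delta_h$ have equal dimension by Theorem \ref{ops}. Induction on $k$ then shows that the $i$th positive discrete eigenvalue converges to the $i$th positive exact one, for every $i$.
\end{remark}

\subsection{Sufficiency of the link condition}

We use a version of the classical discrete compactness argument \cite{Kik,Bof}.

\begin{lemma}\label{abs}
Let $V_h$ be any sequence of finite-dimensional subcomplexes of $D$. Assume that
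\begin{itemize}
\item[\rm(i)] every $u\in D$ is the limit in $D$ of a sequence $v_h\in V_h$;
\item[\rm(ii)] along any subsequence, if $w_h\in V_h$ and $w_h\rightharpoonup0$ in $D$, then $w_h=dy_h+z_h$ with $y_h\in V_h$ and $\|y_h\|+\|z_h\|\to0$.
\end{itemize}
Then $\|R_h-R\|\to0$.
\end{lemma}

\begin{proof}
Let $f_h\rightharpoonup f$ in $L^2$. The forms $u_h=R_hf_h$ and $d_h^*u_h$ are bounded in $D$. By (i), each weak limit point $(u,s)$ of this pair satisfies
\[
(s,y)=(u,dy),\qquad (ds,w)+(du,dw)+(u,w)=(f,w)\qquad\forall\, y\in D^{k-1},\ w\in D^k .
\]
Hence $u=Rf$, and $u_h\rightharpoonup u$ in $D$. Choose $v_h\to u$ by (i), and write $u_h-v_h=dy_h+z_h$ by (ii). Then
\[
\|u_h-v_h\|^2=(d_h^*u_h,y_h)+(u_h,z_h)-(v_h,u_h-v_h)\to0 .
\]
Thus $f_h\rightharpoonup f$ implies $R_hf_h\to Rf$, along any subsequence.

If $f_i\rightharpoonup0$, choose $h_i\to0$ with $\|(R-R_{h_i})f_i\|\to0$. Then $Rf_i\to0$, so $R$ is compact. Therefore $(R_h-R)f_h\to0$ for every weakly convergent sequence $f_h$, which gives convergence in norm.
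\end{proof}

\begin{lemma}\label{ver}
Under {\rm(C)}, the finite element spaces on a regular family satisfy {\rm(i)} and {\rm(ii)}.
\end{lemma}

\begin{proof}
Let $u\in D$ and $\delta>0$. Choose smooth forms $a,b$, compactly supported in the interiors of the $n$-simplices of $X$, with $\|u-a\|+\|du-b\|<\delta$. Their interpolants $a_h,b_h$ converge to $a,b$ in $D$. Define
\[
v_h=a_h+\Pi_h(u-a_h)+\tilde P_h(b_h-da_h).
\]
By \eqref{hom}, $dv_h=b_h+\Pi_h(du-b_h)-\tilde P_hdb_h$. By \eqref{bds}, $\limsup\|u-v_h\|_D\le C\delta$. This proves (i).

Let $w_h$ be as in (ii), and fix a mesh $X_{h_0}$ of the family. Using \eqref{hom} on both meshes, we obtain
\[
w_h=\Pi_h\Pi_{h_0}w_h+d\big(\Pi_hP_{h_0}w_h+\tilde P_hw_h\big)+\big(\Pi_hP_{h_0}dw_h+\tilde P_hdw_h\big).
\]
The first term tends to zero because $\Pi_{h_0}$ is bounded on $D$ and has finite rank. Both brackets lie in $V_h$ and have norm at most $C(h_0+h)$, with $C$ independent of $h_0$. Since $h_0$ is arbitrarily small, (ii) follows.
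\end{proof}

\subsection{Necessity of the link condition}

Let $\sigma$ have dimension $m$ and codimension $c\ge2$. Assume that its link $(L,A_\sigma)$ satisfies $\Cm$ and that $\ell^j(\sigma)\ne0$, where
\[
\gamma:=c-1-2j\ge0 .
\]
Let $y$ collect the hat functions of all but one vertex of $\sigma$, and put $r=\sum_{v\in L}\phi_v$. Together with the point of $L$ with coordinates $\phi_v/r$, these identify a neighborhood of the barycenter of $\sigma$, minus $\sigma$, with $B\times(0,r_0)\times L$. Here $B\subset\mathbb R^m$ is a ball, or a point if $m=0$. The metric is equivalent to $dy^2+dr^2+r^2g_L$.

Choose a closed Whitney $j$-form $\eta$ on $(L,A_\sigma)$ with a nonzero class in $\ell^j(\sigma)$. If $j=0$ and $\sigma\notin A$, choose it with mean zero. By Theorem \ref{ops}, its harmonic part $\xi$ in $\Dm(L)$ is nonzero, and we scale so that $(\eta,\xi)_L=1$. We also regard $\eta$ as a form on the product, independent of $y$ and $r$. Its pointwise size is then $O(r^{-j})$.

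Fix $g\in C_c^\infty(B)$ with $\int g^2=1$, and $\chi\in C_c^\infty[0,r_0)$ with $\chi=1$ near $0$. Write $\alpha_u+dr\wedge\beta_u$ for the part of a form $u$ without $dy$. For $(j+1)$-forms $w$ and $j$-forms $u$, define
\[
\cF(w)=\iint g\chi\,(\beta_w,\xi)_L\,dr\,dy,\qquad
\cB(u)=-\iint g\chi'\,(\alpha_u,\xi)_L\,dr\,dy .
\]
The functional $\cB$ is bounded on $L^2$, and
\begin{equation}\label{bw}
\iint r^\gamma\|\beta_w\|_L^2\,dr\,dy\le C\|w\|^2 .
\end{equation}
We claim that
\begin{equation}\label{stokes}
\cF(du)=\cB(u)\qquad\forall\,u\in V_h^j .
\end{equation}
Let $\theta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Pair the last identity in \eqref{avg} with $\xi$, which is orthogonal to the range of $d_L$, and take $f=g\chi\,\theta(r/t)$. As $t\to0$ this gives \eqref{stokes}, provided that $(\alpha_u,\xi)_L=O(r)$. For $j\ge1$ this holds since $u$ is bounded. For $j=0$ we have $\alpha_u=u|_{r=0}+O(r)$, and either $u|_{r=0}=0$ or $\xi$ has mean zero.

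\begin{lemma}\label{spur}
If $\Cm$ fails, then no quasi-uniform family is spectrally correct for $\Dm$.
\end{lemma}

\begin{proof}
Choose $\sigma$ of smallest codimension among the simplices violating $\Cm$. Its link satisfies $\Cm$, and we may take $\gamma\ge1$. For a large constant $M$ to be fixed, put
\[
\Lambda=\int_{Mh}^{r_0}r^{-\gamma}\,dr .
\]
Then $\Lambda\to\infty$. All estimates below are for small $h$.

\emph{Step 1: an upper bound.} We show that
\begin{equation}\label{up}
|\cF(w)|\le C_M\Lambda^{1/2}\|w\|\qquad\forall\, w\in V_h^{j+1}.
\end{equation}
On $\{r>Mh\}$ this follows from \eqref{bw} and the Cauchy--Schwarz inequality. For fixed $y$, let $N(y)$ be the supremum of $|w|$ over $\{r<Mh\}$. Each mesh simplex projects to a set of $y$ of measure $O(h^m)$, so the inverse inequality gives $\int_BN^2\le Ch^{m-n}\|w\|^2$. Since $\|\beta_w\|_L\le Cr^jN$, the region $\{r<Mh\}$ contributes at most $C_Mh^{j+1-c/2}\|w\|$. Finally, $h^{2j+2-c}=h^{1-\gamma}\le C_M\Lambda$.

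\emph{Step 2: a nearly extremal form.} Define
\[
w=g(y)\chi(r)\,\theta\Big(\frac r{Mh}\Big)r^{-\gamma}\,dr\wedge\eta .
\]
This form is smooth on each simplex of $X$, has single-valued traces, and vanishes on $A$. Only the factor $g$ contributes to $dw$. Hence $|w|+|dw|+r|\nabla w|\le Cr^{-\gamma-j}$, with $C$ independent of $M$. For large $M$, the interpolant $I_hw$ is supported in $\{r>Mh/2\}$, and
\[
|I_hw|+|dI_hw|\le Cr^{-\gamma-j},\qquad |w-I_hw|\le CM^{-1}r^{-\gamma-j}.
\]
Integration gives $\|I_hw\|_D^2\le C\Lambda$ and $|\cF(w-I_hw)|\le C\Lambda/M$. Moreover,
\[
\cF(w)=\int\chi^2\,\theta\Big(\frac r{Mh}\Big)r^{-\gamma}\,dr\ge c_0\Lambda,
\]
with $c_0>0$ independent of $M$. Fix $M$ so that $\cF(I_hw)\ge c_0\Lambda/2$. The forms $w_h=\Lambda^{-1/2}I_hw$ are bounded in $D$ and tend to zero pointwise off $\sigma$. Thus $w_h\rightharpoonup0$.

\emph{Step 3: contradiction.} Let $z_h\in V_h^{j+1}$ be the $L^2$ Riesz representative of $\Lambda^{-1/2}\cF$. By \eqref{up}, \eqref{stokes} and Step 2,
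\begin{equation}\label{z}
\|z_h\|\le C,\qquad \|d_h^*z_h\|\le C\Lambda^{-1/2}\to0,\qquad (z_h,w_h)\ge c_0/2 .
\end{equation}
Suppose that $\|R_h-R\|\to0$ in degree $j+1$. Then $R$ is compact, so $u_h=R_hw_h\to0$. Consequently $\|du_h\|^2+\|d_h^*u_h\|^2\le(w_h,u_h)\to0$. Testing the equation
\[
w_h=u_h+dd_h^*u_h+d_h^*du_h
\]
with $d_h^*du_h$ gives $\|d_h^*du_h\|^2\le(dw_h,du_h)\to0$. Testing it with $z_h$ now gives $(z_h,w_h)\to0$, contrary to \eqref{z}.
\end{proof}

\begin{lemma}\label{gap}
If $\Cm$ holds and $\CM$ fails, then $\Dm\ne\DM$.
\end{lemma}

\begin{proof}
We can choose $\sigma$ and $j$ with $\gamma=0$. Then $\cF$ is bounded on $L^2$ by \eqref{bw}. By Lemma \ref{ver}, the identity \eqref{stokes} extends to all $u\in\Dm^j$. The form $u=g\chi\eta$ lies in $\DM^j$, since $r^{-j}$ is square integrable. However, $\cF(du)=\int\chi\chi'=-1/2$, while $\cB(u)=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
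Lemmas \ref{abs} and \ref{ver} show that (a) implies (b), and (b) clearly implies (c). For $D=\Dm$, Lemma \ref{spur} shows that (c) implies (a).

Suppose that some sequence of subdivisions is correct for $\DM$. We show that $\DM=\Dm$. The forms $R_hf$ are bounded in $\Dm$, so $Rf\in\Dm$. The range of $R$ is dense in the form domain $\DM\cap\operatorname{dom}d^*$, which therefore lies in $\Dm$. In particular, $\Dm$ contains the space $N$ of elements of $\DM$ orthogonal to the range of $d$. Since $\DM=N\oplus\overline{dN}$, we conclude that $\DM=\Dm$.

Together with Lemma \ref{gap}, this proves the last assertion. If the sequence is quasi-uniform, Lemma \ref{spur} gives $\Cm$, and then Lemma \ref{gap} gives $\CM$.
\end{proof}

\section{Maxwell cavities and examples}

A \emph{polyhedral cavity} $\Omega\subset\mathbb R^3$ is the interior of the union of a finite tetrahedral mesh, from which any set of closed faces (cracks) may be removed. We cut the mesh along the boundary: $X$ is obtained by gluing the tetrahedra only along the faces not contained in $\partial\Omega$. After a barycentric subdivision if necessary, $X$ is a simplicial complex. Each crack face occurs twice in its boundary $\partial X$. Let $A$ be any union of closed faces of $\partial X$. We weight $1$-forms by $\varepsilon$ and $2$-forms by $\mu^{-1}$. The proof of Lemma \ref{cut} shows that
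\[
\DM^1=\{u\in H(\curl;\Omega):\ n\times u=0\text{ on each face of }A\}.
\]
The electric formulation is the case $A=\partial X$. Then $\Dm^1$ is the closure of $C_c^\infty(\Omega)^3$, and cutting the mesh does not change $V_h$. The magnetic formulation is the case $A=\emptyset$, with $\varepsilon$ and $\mu$ exchanged. Define
\[
\kappa:=\sum_v\dim H^1(L_v,A_v).
\]

For $x\in\partial\Omega$, let $c_x$ be the number of components of the part of a small sphere around $x$ that lies outside $\Omega$. We call $x$ a \emph{point contact} if $c_x\ge2$. The links above $x$ are surfaces whose interiors are the components of the rest of that sphere. Lefschetz and Alexander duality therefore give
\begin{equation}\label{kap}
\kappa=\sum_{x\in\partial\Omega}(c_x-1)\qquad\text{if }A=\partial X\text{ or }A=\emptyset .
\end{equation}

For each vertex $v$, choose closed Whitney forms $\eta=\sum_e\eta_e\phi_e$ on $(L_v,A_v)$ representing a basis of $H^1(L_v,A_v)$. With $r=1-\phi_v$, put
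\begin{equation}\label{weta}
w_\eta=(1-r^2)\eta=(r^{-2}-1)\sum_{e\in L_v}\eta_e\phi_e\quad\text{on }U_v,\qquad w_\eta=0\quad\text{elsewhere}.
\end{equation}
In the last sum, $\phi_e$ is the edge function of $X$, which is homogeneous of degree two in $r$. Let $W$ be the span of these $\kappa$ fields. Rational forms of this kind appear in \cite{BGM,BG}.

\begin{theorem}\label{cavity}
Let $\Omega$ be a polyhedral cavity, with $X$ and $A$ as above, and take any regular family.
\begin{itemize}
\item[\rm(a)] The spaces $V_h$ are spectrally correct for $\Dm$. They are correct for $\DM$ if and only if $\kappa=0$.
\item[\rm(b)] We have $\DM^1=\Dm^1\oplus W$ with $\dim W=\kappa$, and $\DM^k=\Dm^k$ for $k\ne1$.
\item[\rm(c)] If $V_h^1$ is replaced by $V_h^1\oplus W$, the resulting complexes are spectrally correct for $\DM$.
\item[\rm(d)] If $\kappa>0$, infinitely many linearly independent Maxwell eigenfunctions in $\DM^1$, with positive eigenvalues, are not $L^2$ limits of edge element fields with bounded curl on any meshes.
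\end{itemize}
\end{theorem}

\begin{proof}
(a) For $c=2,3$, condition $\Cm$ concerns only $j=0$. The links of vertices and edges of $X$ are connected by construction, and $A_\sigma\ne\emptyset$ for $\sigma\in A$. Hence $\Cm$ holds. The only further requirement in $\CM$ is $\kappa=0$. Now apply Theorem \ref{main}.

(b) The two link conditions coincide in dimension two. So a vertex link $L$ satisfies both, and $\DM(L)=\Dm(L)$ by the density in Lemma \ref{ver}. By Lemma \ref{slice}, every $u\in\DM^k(U_v)$ is in $\Dm$ away from $v$. Lemma \ref{cone} then gives $u-a\in\Dm(U_v)$, where
\[
\int_0^1r^{2-2k}\big(\|a\|_L^2+\|a'\|_L^2\big)\,dr<\infty .
\]
For $k=3$ we have $a=0$. Hardy's inequality gives $a/r\in L^2(U_v)$ for $k=0$ and $k=2$, and also for $k=1$ if $a(0)=0$. In these cases $u\in\Dm(U_v)$ by \eqref{apex}. Since $u=\sum_v\phi_vu$ for $u\in\DM^k$, the spaces agree for $k\ne1$, and
\[
\Dm^1=\ker J,\qquad J:=(J_v)_v .
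\]
The field $w_\eta$ lies in $\DM^1$ and satisfies $J_v(w_\eta)=\sH\eta$. Its other components of $J$ vanish, because it is bounded near the other vertices. Thus $J$ maps $W$ isomorphically onto $\bigoplus_v\cH^1(L_v)$, which proves (b).

(c) On the star of $v$ we have $dw_\eta=-2r\,dr\wedge\eta=-d\sum\eta_e\phi_e$. This form has zero trace on $L_v$ and on $A$. Hence $dw_\eta$ is a Whitney form on $X$, and it belongs to every $V_h^2$. So the enriched spaces form a subcomplex of $\DM$. Property (i) of Lemma \ref{abs} follows from (b) and Lemma \ref{ver}. So does (ii), since the $W$-components of a weakly null sequence tend to zero in norm.

(d) By (c), $R$ is compact. Choose an orthonormal eigenbasis of $\Delta$ in degree one consisting of exact, harmonic and coexact forms. The coexact ones are the Maxwell eigenfunctions with positive eigenvalues. The expansion of any $u\in\DM^1$ converges in the graph norm. If $J$ vanished on all but finitely many basis elements, it would be continuous in $L^2$. As $\Dm^1$ is dense in $L^2$, this would force $J=0$. Exact forms lie in $\ker J$ by (b), and only finitely many basis elements are harmonic. Hence infinitely many coexact ones lie outside $\Dm^1$. But an $L^2$ limit of edge element fields with bounded curl lies in $\Dm^1$.
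\end{proof}

The next result shows that the failure can affect the principal eigenvalue. The construction uses the TEM wave of the biconical transmission line \cite{Sch}. The electric discretization treats the contact as a short circuit, and the magnetic one treats it as an open circuit.

\begin{theorem}\label{four}
For every $\delta>0$ there is a polyhedral cavity with $\kappa=1$ and $\varepsilon=\mu=1$ with the following property. Let $\lambda^H$ be the smallest positive eigenvalue in $H(\curl;\Omega)$, and let $\lambda^E$ be the one in $\{u\in H(\curl;\Omega):n\times u=0\text{ on each face}\}$. On every regular family, their edge element approximations converge, and
\[
\lim_{h\to0}\lambda^H_h\le\frac{\pi^2}4+\delta,\quad \lambda^H\ge\pi^2-\delta,
\qquad\qquad
\lim_{h\to0}\lambda^E_h\ge\pi^2-\delta,\quad \lambda^E\le\frac{\pi^2}4+\delta .
\]
\end{theorem}

\begin{proof}
The cone $\mathcal K=\{|x_3|<t(|x_1|+|x_2|)\}$ meets the unit sphere in a band around the equator. Fix $t$ so small that the first Dirichlet eigenvalue of this band is at least $\pi^2$. Let $\Omega=\mathcal K\cap Q$, where $Q$ is an open convex polytope close to the unit ball. The origin is the only point contact, and $\kappa=1$. Triangulate $X$ as the cone over the annulus $L=\overline{\mathcal K}\cap\partial Q$.

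Let $g_L$ be the spherical metric, transported to $L$ by radial projection. As $Q$ tends to the ball, the Euclidean metric and $dr^2+r^2g_L$ agree up to a factor $1+o(1)$. The smallest positive eigenvalue in $D^1$ is $\min\|du\|^2/\dist(u,\ker d)^2$, so it also changes only by such a factor. We may therefore compute in the cone metric, for which \eqref{wt} is an equality. The space $\cH^1$ is one-dimensional for both boundary conditions. We denote a generator by $\xi$.

\emph{The magnetic minimal problem.} Let $A=\emptyset$ and $u=\sin(\pi r/2)\xi$. Then $J(u)=0$, so $u\in\Dm^1$. For a closed element of $\Dm^1$, the coefficient $a$ is constant with $a(0)=0$. Hence $u$ is orthogonal to $\ker d$. Its Rayleigh quotient is $\pi^2/4$, and Remark \ref{eig} gives the bound for $\lim\lambda_h^H$.

\emph{The electric maximal problem.} Let $A=\partial X$. Elements of $\DM^1$ can be extended by zero to $r>1$, so $a(1)=0$. Thus $a=0$ for closed forms, and $u=\cos(\pi r/2)\xi\in\DM^1$ is orthogonal to $\ker d$. Its Rayleigh quotient is again $\pi^2/4$, which bounds $\lambda^E$.

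\emph{The electric minimal problem.} Let $A=\partial X$ and $u\in\Dm^1$. Extension by zero shows that $Su\in D^0$. Let $T=d_LS$ be the orthogonal projection onto the exact $1$-forms on $L$. Since $\cH^0=0$, \eqref{dec} and \eqref{avg} give
\[
u-dSu=\tilde\alpha-dr\wedge S\beta_1,\qquad
\tilde\alpha=(I-T)\alpha=S\alpha_1+a,\qquad \tilde\alpha'=(I-T)\beta_1 .
\]
We have $\tilde\alpha(1)=0$. Also $\tilde\alpha(0)=0$, because $a(0)=0$ and $\int r^{-2}\|\alpha_1\|_L^2\,dr<\infty$. The Poincar\'e inequalities on $(0,1)$ and on the band yield
\[
\|u-dSu\|^2\le\pi^{-2}\int_0^1\big(\|(I-T)\beta_1\|_L^2+\|T\beta_1\|_L^2\big)\,dr\le\pi^{-2}\|du\|^2 .
\]
So the smallest positive eigenvalue in $\Dm^1$ is at least $\pi^2$, and Remark \ref{eig} gives the bound for $\lim\lambda_h^E$. Finally, the curl on $H(\curl;\Omega)$ is the adjoint of the curl on the closure of $C_c^\infty(\Omega)^3$. These two problems therefore have the same positive eigenvalues, which bounds $\lambda^H$.
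\end{proof}

\begin{example}
The slit cube of \cite{LXZ} has no point contact, and neither does their cavity with two cubes sharing an edge. By \eqref{kap} and Theorem \ref{cavity}, the two definitions of $H_0(\curl)$ agree there, and edge elements are correct on every regular family. If the two cubes are moved so that they share only a vertex, then $\kappa=1$.
\end{example}

\begin{example}
Let $\Omega$ be a cube, and let $A$ consist of two boundary triangles that meet only at a vertex $v$. Then $(L_v,A_v)$ is a disc relative to two disjoint boundary arcs, so $\kappa=1$. With mixed boundary conditions, the failure thus occurs on a convex domain.
\end{example}

\begin{example}
Condition $\Cm$ fails with $c=2$, $j=0$ if $A$ contains an edge lying in no face of $A$, as in a thin wire model. It also fails if the magnetic formulation is used for the two cubes sharing an edge without cutting the mesh there. In both cases no quasi-uniform family is correct for either domain.

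In $\mathbb R^4$, two convex obstacles meeting at a vertex give a link $S^2\times[0,1]$. With essential conditions on the whole boundary, $\ell^1\ne0$ and $c=4$, so $\Cm$ fails. The first assertion of Theorem \ref{cavity}(a) therefore does not extend to four dimensions.
\end{example}

\appendix
\section{The proofs of Lemmas \ref{cut}, \ref{subd} and \ref{slice}}

\begin{proof}[Proof of Lemma \ref{cut}]
Let $Z$ be a finite union of simplices of codimension at least two. The Lipschitz functions
\[
\chi_t=\min\Big\{1,\ \Big(\frac{\log(\dist(\cdot,Z)/t^2)}{\log(1/t)}\Big)_+\Big\}
\]
vanish near $Z$. As $t\to0$, they tend to one almost everywhere, and $\|d\chi_t\|\to0$. With $Z=\Sigma$ we get $\chi_tu\to u$ in the graph norm for every bounded $u\in\DM$.

Conversely, a form vanishing near $\Sigma$ can be split by a partition of unity into pieces supported in the charts. There it is approximated by bounded forms through translation and mollification. At a facet of $A$, each side is extended by zero and translated away from the facet. This proves the density statement.

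Stability under $d$, Lipschitz multipliers and simplicial isomorphisms holds in the charts and passes to closures. A subdivision enlarges $\Sigma$ by a set $Z$ as above. Replacing each test form $\psi$ in Green's formula by $\chi_t\psi$ and letting $t\to0$ shows that $\DM$ does not change. By the density statement, neither does $\Dm$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{subd}]
The star $U_\sigma$ is homeomorphic to the product of $\mathbb R^{n-c}$ and the open cone over $L_\sigma$. In terms of compactly supported cohomology, this gives
\[
\ell^j(\sigma)\cong H_c^{n-c+j+1}(U_\sigma\setminus A).
\]
Let $\tau$ be a simplex of the subdivision, of codimension $c'\ge2$, whose interior lies in the interior of $\sigma$. Then $c'\ge c$. The two open stars are cone neighborhoods of the same point, so they are homeomorphic as pairs.

If $c\ge2$, it follows that $\ell^j(\tau)\cong\ell^{j-(c'-c)}(\sigma)$. For $i=1,2$, the inequality $2j\le c'-i$ implies $2(j-c'+c)\le c-i$, so the required groups vanish. If $c\le1$, then $U_\sigma\setminus A$ is homeomorphic to a closed half-space or to one or two copies of $\mathbb R^n$. Hence $\ell^j(\tau)=0$ unless $j=c'-1$, a degree that neither condition involves.
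\end{proof}

\begin{proof}[Proof of Lemma \ref{slice}]
On the product, $\Sigma$ is the product of $(0,1)$ with the corresponding skeleton of $L$. For $D=\DM$, the relations \eqref{avg} are exactly Green's formula in product charts for the test forms $f\psi$ and $f\,dr\wedge\psi$, with $\psi$ a test form on $L$. These span a dense set of test forms, which proves the equivalence.

Let $D=\Dm$. Averaging is continuous in the graph norms and sends bounded forms to bounded forms. So Lemma \ref{cut} gives \eqref{avg}. Both of these ``only if'' arguments are unchanged when $f$ also depends on $y$.

Conversely, assume \eqref{avg}. Multiply $u$ by a cut-off in $r$ and mollify in $r$. This approximates the cut-off form in the graph norm by forms whose coefficients are smooth, compactly supported functions with values in $\Dm(L)$. These are in turn limits of finite sums of forms $f\omega$ and $f\,dr\wedge\omega$, with $\omega\in\Dm(L)$ bounded. Such sums lie in $\Dm$ by Lemma \ref{cut}.
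\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALMP} P.~Albin, E.~Leichtnam, R.~Mazzeo and P.~Piazza, Hodge theory on Cheeger spaces, J. Reine Angew. Math. 744 (2018), 29--102.
\bibitem{AFW06} D.~N. Arnold, R.~S. Falk and R.~Winther, Finite element exterior calculus, homological techniques, and applications, Acta Numer. 15 (2006), 1--155.
\bibitem{AFW10} D.~N. Arnold, R.~S. Falk and R.~Winther, Finite element exterior calculus: from Hodge theory to numerical stability, Bull. Amer. Math. Soc. 47 (2010), 281--354.
\bibitem{BG} Y.~Berchenko-Kogan and E.~S. Gawlik, Blow-up Whitney forms, shadow forms, and Poisson processes, Results Appl. Math. 25 (2025).
\bibitem{Bof} D.~Boffi, Fortin operator and discrete compactness for edge elements, Numer. Math. 87 (2000), 229--246.
\bibitem{BGM} J.-P. Brasselet, M.~Goresky and R.~MacPherson, Simplicial differential forms with poles, Amer. J. Math. 113 (1991), 1019--1052.
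\bibitem{BL} J.~Br\"uning and M.~Lesch, Hilbert complexes, J. Funct. Anal. 108 (1992), 88--132.
\bibitem{CFR} S.~Caorsi, P.~Fernandes and M.~Raffetto, On the convergence of Galerkin finite element approximations of electromagnetic eigenproblems, SIAM J. Numer. Anal. 38 (2000), 580--607.
\bibitem{Che} J.~Cheeger, On the Hodge theory of Riemannian pseudomanifolds, Proc. Sympos. Pure Math. 36 (1980), 91--146.
\bibitem{CD} M.~Costabel and M.~Dauge, Maxwell and Lam\'e eigenvalues on polyhedra, Math. Methods Appl. Sci. 22 (1999), 243--258.
\bibitem{DP} J.~Dodziuk and V.~K. Patodi, Riemannian structures and triangulations of manifolds, J. Indian Math. Soc. 40 (1976), 1--52.
\bibitem{EG} H.~Edelsbrunner and D.~R. Grayson, Edgewise subdivision of a simplex, Discrete Comput. Geom. 24 (2000), 707--719.
\bibitem{FW} R.~S. Falk and R.~Winther, Local bounded cochain projections, Math. Comp. 83 (2014), 2631--2656.
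\bibitem{Kik} F.~Kikuchi, On a discrete compactness property for the N\'ed\'elec finite elements, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 36 (1989), 479--490.
\bibitem{LXZ} Q.~Liang, X.~Xu and Q.~Zhang, Adaptive multilevel methods for the Maxwell eigenvalue problem, arXiv:2603.29718 (2026).
\bibitem{Li1} M.~W. Licht, Smoothed projections over weakly Lipschitz domains, Math. Comp. 88 (2019), 179--210.
\bibitem{Li2} M.~W. Licht, Smoothed projections and mixed boundary conditions, Math. Comp. 88 (2019), 607--635.
\bibitem{MD} P.~Monk and L.~Demkowicz, Discrete compactness and the approximation of Maxwell's equations in $\mathbb R^3$, Math. Comp. 70 (2001), 507--523.
\bibitem{Ned} J.-C. N\'ed\'elec, Mixed finite elements in $\mathbb R^3$, Numer. Math. 35 (1980), 315--341.
\bibitem{Sch} S.~A. Schelkunoff, Electromagnetic Waves, Van Nostrand, New York, 1943.
\bibitem{Weil} A.~Weil, Sur les th\'eor\`emes de de Rham, Comment. Math. Helv. 26 (1952), 119--145.
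\end{thebibliography}
\end{document}
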